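# ON THE PENALTY COEFFICIENT IN THE ITERATIVE METRIC PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a subgradient method in a uniformly convex and uniformly smooth Banach space. A normalized subgradient is computed at the metric projection of the iterate and is added to $\lambda\ge0$ times the unit normal to the feasible set. For $\lambda=2$, bounded iterates and stepsizes with $\sum\alpha_n=\infty$, $\alpha_n\to0$, Alber showed that the Cesàro averages of the projections are minimizing. We prove that this holds for all solvable problems with subgradients bounded on bounded sets if and only if $\lambda\ge1$ or the space is a Hilbert space. In every other case there is a convex quadratic problem on which the iterates, started from an open set, are bounded and their projections stay away from the solutions. In an infinite-dimensional $L^p$, $1<p<\infty$, $p\ne2$, the worst relative error of the averages, over problems and choices of subgradients, is at least $1/(60p)$ for every $\lambda<1$, although it vanishes at $\lambda=1$. If the space and its dual have quadratic moduli of convexity, this error is $O(\sqrt{1-\lambda})$.

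*Key words and phrases*: Subgradient method, metric projection, duality mapping, penalty, Cesàro averages, characterization of Hilbert spaces, stability.

## 1. Introduction

Let $\Omega$ be a nonempty closed convex subset of a real Banach space $B$, and let $f:B\to\mathbb R$ be a continuous convex functional. We are concerned with the problem
$$f(x)\to\min,\qquad x\in\Omega. \tag{1.1}$$
Its optimal value is denoted by $f^*$ and its solution set by $M$. The standing assumptions are:

(i) $B$ is uniformly convex and uniformly smooth;

(ii) $\partial f$ is bounded on bounded sets;

(iii) $M\neq\emptyset$.

Let $J:B\to B^*$ be the normalized duality mapping and $P$ the metric projection onto $\Omega$. Given $\lambda\ge0$ and $x^0\in B$, we study the method
$$Jx^{n+1}=Jx^n-\alpha_n(g^n+\lambda\nu^n), \tag{1.2}$$
where
$$\bar x^n=Px^n,\qquad \bar u^n\in\partial f(\bar x^n),\qquad g^n=\frac{\bar u^n}{\|\bar u^n\|_*},\qquad \nu^n=\frac{J(x^n-\bar x^n)}{\|x^n-\bar x^n\|},$$
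and $0/0=0$. Unless stated otherwise,
$$\alpha_n>0,\qquad \alpha_n\to0,\qquad \sum_{n=0}^\infty\alpha_n=\infty. \tag{1.3}$$
We write $\operatorname{av}_m(t_n)=\sum_{n\le m}\alpha_nt_n\big/\sum_{n\le m}\alpha_n$. The Cesàro averages of the method are $v^m=\operatorname{av}_m(\bar x^n)$.

For $\lambda=2$, (1.2) is the method (1.8) of Alber [1]. Theorem 3.6 of that paper, which rests on estimates of Alber, Iusem and Solodov [3], states that $f(v^m)\to f^*$ whenever $\{x^n\}$ is bounded. Smaller coefficients occur elsewhere. Cutkosky and Orabona [6] use the coefficient $1$ to remove constraints from online learning problems in Banach spaces. In a Hilbert space, $\lambda=0$ gives the lazy projection, or dual averaging, method of Zinkevich [10] and Nesterov [8]. Thus it is essentially known that $\lambda\ge1$ suffices in general, and that no penalty is needed in a Hilbert space.

To our knowledge, no lower bound for $\lambda$ has been given. The theory of exact penalties [5, Proposition 2.4.3] does not supply one, because (1.2) evaluates $f$ only at feasible points. The Hilbert case shows that a small penalty need not cause any error.

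We determine all admissible coefficients and estimate the error caused by the others. Under (i)–(iii) and (1.3), and for bounded iterates, the results are as follows.

1) If $B$ is not a Hilbert space, then every $\lambda<1$ fails (Theorem 3.2). The failure occurs for differentiable objectives, so no choice of subgradients is involved. The method can even generate the same sequence for problems with different unique solutions. Hence no other way of averaging the iterates can repair it.

2) For bounded $\Omega$, measure the error relative to the product of $\operatorname{diam}\Omega$ and a bound for the subgradients. If $B$ and $B^*$ have quadratic moduli of convexity, the worst asymptotic error is $O(\sqrt{1-\lambda})$ (Theorem 4.1).

3) In an infinite-dimensional $L^p$, $p\ne2$, the worst error jumps at $\lambda=1$ from at least $1/(60p)$ to zero (Theorem 4.2). This example uses a nonsmooth objective and suitably chosen subgradients.

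The first example is modelled on relaxation oscillations of van der Pol type. Placing the minimizer in a region that a method never visits is the resisting oracle idea of Nemirovsky and Yudin [7]. Bolte and Pauwels [4] obtained nonconvergent mirror descent iterates by constructing a special Legendre function. Here the norm is prescribed, and the objective values themselves fail to approach $f^*$.

## 2. Properties of Duality Mappings and Metric Projections

We use the following standard consequences of (i); see [1, 2].

a) $J$ is a homogeneous bijection, and its inverse is the duality mapping $J^*$ of $B^*$. Both mappings are strictly monotone and uniformly continuous on bounded sets.

b) $P$ is single-valued and continuous, and $\langle J(x-Px),Px-\xi\rangle\ge0$ for all $\xi\in\Omega$.

c) The Lyapunov functional $V(y,\xi)=\|y\|_*^2-2\langle y,\xi\rangle+\|\xi\|^2$ is nonnegative. It is convex in $y\in B^*$, with gradient $2(J^*y-\xi)$.

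Homogeneity also gives:

d) If (1.2) generates $x^n$ for the data $f,\Omega,\alpha_n$, then for $T>0$ it generates $Tx^n$ for the data $f(\cdot/T),T\Omega,T\alpha_n$.

By a Hilbert space we mean one whose given norm comes from an inner product. The next lemma isolates the property of all other spaces that we need.

**Lemma 2.1.** *If $B$ satisfies* (i) *and is not a Hilbert space, then there are $y_0\in B^*$, unit vectors $\phi,\psi\in B^*$ and numbers $a'<a''$ such that $\langle\psi,J^*\phi\rangle=0$ and*
$$\langle\psi,J^*(y_0+a'\phi)\rangle>\langle\psi,J^*(y_0+a''\phi)\rangle .$$

*Proof.* Suppose not. Since $\psi$ can be replaced by $-\psi$, the function $a\mapsto\langle\psi,J^*(y+a\phi)\rangle$ is constant whenever $\langle\psi,J^*\phi\rangle=0$. By the Hahn–Banach theorem, $J^*(y+y')-J^*y$ is a multiple of $J^*y'$ for all $y,y'$.

If $y,y'$ are linearly independent, then so are $J^*y,J^*y'$, by a). The two representations
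$$J^*(y+y')=J^*y+cJ^*y'=J^*y'+c'J^*y$$
then give $c=1$. Together with homogeneity, this makes $J^*$ linear. Hence $\|y\|_*^2=\langle y,J^*y\rangle$ obeys the parallelogram law, a contradiction. ∎

## 3. Convergence and Divergence Analysis for Optimization Problems

We begin with the sufficient conditions. The arguments are those of the works cited in Section 1, and we include them because their estimates are needed later.

**Theorem 3.1.** *Assume* (i)–(iii) *and* (1.3). *Let $\lambda\ge1$, or let $B$ be a Hilbert space and $\lambda\ge0$. If $\{x^n\}$ is bounded, then $f(v^m)\to f^*$ and every weak accumulation point of $\{v^m\}$ belongs to $M$.*

*Proof.* Fix $x^*\in M$ and put
$$d_n=\|x^n-\bar x^n\|,\qquad r_n=\langle g^n,\bar x^n-x^*\rangle,\qquad V_n=V(Jx^n,x^*).$$
The projections are bounded, so $\|\bar u^n\|_*\le L$ for some $L$. By convexity, $r_n\geq0$ and
$$0\le f(v^m)-f^*\le L\operatorname{av}_m(r_n). \tag{3.1}$$
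By a), $x^{n+1}-x^n\to0$. Therefore c) gives
$$V_{n+1}\le V_n-2\alpha_n\langle g^n+\lambda\nu^n,x^n-x^*\rangle+o(\alpha_n), \tag{3.2}$$
while b) gives
$$\langle g^n+\lambda\nu^n,x^n-x^*\rangle\ge r_n+d_n\big(\lambda+\langle g^n,J^*\nu^n\rangle\big). \tag{3.3}$$
If $\lambda\ge1$, the right side is at least $r_n$. Summing (3.2), we obtain $\operatorname{av}_m(r_n)\to0$.

In a Hilbert space, the nonnegative functional $\Phi(x)=\frac12\|x-x^*\|^2-\frac12\|x-Px\|^2$ has the nonexpansive gradient $Px-x^*$. By b),
$$\Phi(x^{n+1})\le\Phi(x^n)-\alpha_nr_n+\tfrac12(1+\lambda)^2\alpha_n^2 ,$$
and again $\operatorname{av}_m(r_n)\to0$. The assertions follow from (3.1) and the weak lower semicontinuity of $f$. ∎

We now show that there are no other cases of convergence.

**Theorem 3.2.** *Let $B$ satisfy* (i) *and not be a Hilbert space. Let $0\le\lambda<1$ and $\bar\alpha>0$. Then there are a bounded closed convex set $\Omega$, a nonempty open set $O\subset\Omega$, a number $\eta>0$, and a sum $f_0$ of the squares of two continuous affine functionals, vanishing at an interior point of $\Omega$, such that the following hold for all $x^0\in O$ and all stepsizes $0<\alpha_n\le\bar\alpha$.*

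1) *The sequence generated by* (1.2) *for $f_0$ is bounded, and $f_0(\bar x^n)\ge\eta^2$ for every $n$.*

2) *Every $x^\dagger\in\Omega$ with $f_0(x^\dagger)<\eta^2$ is the unique minimizer of a convex $C^1$ functional $f$ which satisfies* (ii) *and has the same values and gradients as $f_0$ at all the points $\bar x^n$. In particular,* (1.2) *generates the same sequence for $f$ and for $f_0$.*

3) *For one of these functionals, independent of $x^0$ and of the stepsizes, $\liminf f(v^m)>f^*$ whenever $\sum\alpha_n=\infty$.*

*Proof.* By d), it suffices to treat one sufficiently small $\bar\alpha$. We shall trap the points $Jx^n$ between two polygons in a plane.

*Step 1. The plane.* With the data of Lemma 2.1, put
$$S(a,b)=\langle\psi,J^*(y_0+a\phi+b\psi)\rangle .$$
By a), $S$ is continuous and strictly increasing in $b$, and $S(a,b)/b\to1$ as $|b|\to\infty$. Choose $S_0$ strictly between $S(a',0)$ and $S(a'',0)$. The equation $S(a,b)=S_0$ defines a continuous function $b=\beta(a)$ with $\beta(a')<0<\beta(a'')$.

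Let $a_R$ be the first point to the right of $a'$ at which $\beta=\beta(a'')$. Let $a_L$ be the last point to the left of $a_R$ at which $\beta=\beta(a')$. Then
$$b_L:=\beta(a_L)<\beta(a)<\beta(a_R)=:b_R\qquad(a_L<a<a_R). \tag{3.4}$$
Take a point of the graph of $\beta$ over $(a_L,a_R)$ as the new origin, and let $y_*\in B^*$ be the corresponding element. From now on $(a,b)$ stands for $y_*+a\phi+b\psi$. Thus $a_L<0<a_R$ and $b_L<0<b_R$. Put $x_*=J^*y_*$ and
$$h(x)=\langle\phi,x-x_*\rangle,\qquad s(x)=\langle\psi,x-x_*\rangle .$$
We also regard $h$ and $s$ as functions on $B^*$, by composing them with $J^*$. Then $s(a,b)$ has the sign of $b-\beta(a)$. By strict monotonicity,
$$a\,h(a,b)+b\,s(a,b)>0\qquad\text{for }(a,b)\ne(0,0). \tag{3.5}$$

*Step 2. The polygons.* By (3.5), $h(a_R,b_R)>0>h(a_L,b_L)$. Choose $a_L<a_-<0<a_+<a_R$ so that
$$h(\cdot,b_R)>0\ \text{ on }[a_+,a_R],\qquad h(\cdot,b_L)<0\ \text{ on }[a_L,a_-].$$
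By (3.4),
$$s(\cdot,b_R)>0\ \text{ on }[a_L,a_+],\qquad s(\cdot,b_L)<0\ \text{ on }[a_-,a_R].$$
These four inequalities persist when $b_R,b_L$ are replaced by sufficiently close numbers $b_+\in(0,b_R)$, $b_-\in(b_L,0)$. Moreover, $s(a_R,b)<0<s(a_L,b)$ for $b_-\le b\le b_+$.

For $0<\epsilon\le(1-\lambda)/4$, put $k=4\epsilon/(1-\lambda)$. Let $H$ be the open convex hexagon defined by $a_L<a<a_R$ and
$$b_-+\max\{\epsilon(a-a_-),k(a-a_-)\}<b<b_++\min\{\epsilon(a-a_+),k(a-a_+)\}.$$
As $\epsilon\to0$, its sides tend to the six segments just considered. Hence we can fix $\epsilon$ so small that $H$ contains the origin and the following signs hold on its closed sides. The middle column gives a linear functional that increases in the outward direction.

| Side of $H$ | Outward functional | Sign |
|---|---|---|
| right | $a$ | $s<0$ |
| top, $a\ge a_+$ | $b-\epsilon a$ | $h>0$ |
| top, $a\le a_+$ | $b-ka$ | $s>0$ |
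| left | $-a$ | $s>0$ |
| bottom, $a\le a_-$ | $\epsilon a-b$ | $h<0$ |
| bottom, $a\ge a_-$ | $ka-b$ | $s<0$ |

The outer polygon is $G=\{|b|\le T,\ |b-\epsilon a|\le2T\}$. We claim that, for large $T$,
$$\pm s>0\ \text{ on the side } b=\pm T,\qquad \mp h>0\ \text{ on the side } b-\epsilon a=\pm2T. \tag{3.6}$$
Put $y=a\phi+b\psi$. As $T\to\infty$, the functions $s(Ta,Tb)/T$ and $h(Ta,Tb)/T$ tend to $\langle\psi,J^*y\rangle$ and $\langle\phi,J^*y\rangle$, uniformly on compact sets. Since $\langle\psi,J^*\phi\rangle=0$, we have $\|y\|_*\ge|a|$, and
$$b\langle\psi,J^*y\rangle=\langle y-a\phi,J^*y-J^*(a\phi)\rangle>0\quad\text{if }b\neq0,$$
$$a\langle\phi,J^*y\rangle\ge\|y\|_*(\|y\|_*-|b|)>0\quad\text{if }|a|>|b|.$$
On the sides $b-\epsilon a=\pm2T$ we have $\mp a\ge T/\epsilon>|b|$. This proves the claim. Fix such a $T$ with $\overline H\subset\operatorname{int}G$.

The ring $\mathcal A=G\setminus H$ is compact and connected. By compactness and (3.5), there are $\gamma,\tau>0$ with two properties. First, each of the ten sign conditions holds with margin $\gamma$ at all points of $B^*$ within distance $\tau$ of the corresponding side. Second, $\max\{|h|,|s|\}\ge\gamma$ within distance $\tau$ of $\mathcal A$.

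*Step 3. The problem.* Put $\rho=\gamma/3$, $\eta=\epsilon\rho$ and
$$f_0=h^2+(h+\epsilon s)^2 .$$
For the moment, let $\Omega$ be the slab $\{|h|\le\eta\}$. For $x\in B$, let $\theta$ be the point of $[-1,1]$ nearest to $h(x)/\eta$, and let $\sigma=\operatorname{sign}(h(x)-\eta\theta)$. Since $\phi$ and $J^*\phi$ are unit vectors with $\langle\phi,J^*\phi\rangle=1$,
$$Px=x-(h(x)-\eta\theta)J^*\phi .$$
Consequently $h(Px)=\eta\theta$, $s(Px)=s(x)$, and the normal in (1.2) is $\sigma\phi$.

If $\max\{|h(x)|,|s(x)|\}\ge\gamma$, then either $|\theta|=1$ or $|s|\ge3\rho$. In both cases
$$f_0(Px)=\epsilon^2\big(\rho^2\theta^2+(s+\rho\theta)^2\big)\ge\eta^2. \tag{3.7}$$
The gradient of $f_0$ at $Px$ is a positive multiple of $(s+2\rho\theta)\phi+\epsilon(s+\rho\theta)\psi$. Denote the norm of this vector by $N$. One step of (1.2) adds $\alpha_n(\dot a\phi+\dot b\psi)$ to $Jx$, where
$$\dot a=-\frac{s+2\rho\theta}{N}-\lambda\sigma,\qquad \dot b=-\epsilon\,\frac{s+\rho\theta}{N}.$$
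It follows that
$$\dot b-\epsilon\dot a=\epsilon\Big(\frac{\rho\theta}{N}+\lambda\sigma\Big), \tag{3.8}$$
and this quantity has the sign of $h$.

If $s\ge\gamma$, then $0<s+\rho\theta\le2(s+2\rho\theta)$, and hence
$$s+2\rho\theta\le N\le(1+2\epsilon)(s+2\rho\theta).$$
The case $s\le-\gamma$ is symmetric. Since $(1+2\epsilon)^{-1}-\lambda\ge(1-\lambda)/2$, we obtain
$$\pm s\ge\gamma\quad\Longrightarrow\quad \mp\dot a\ge\frac{1-\lambda}{2},\qquad 0<\mp\dot b\le2\epsilon. \tag{3.9}$$
Compare (3.8) and (3.9) with the table and with (3.6). Within distance $\tau$ of a side of $H$, a step does not decrease the outward functional of that side. Within distance $\tau$ of a side of $G$, a step does not increase it.

Let $\bar\alpha\le\tau/4$, and let $Jx^0=\xi+(a_0,b_0)$ with $(a_0,b_0)\in\mathcal A$ and $\|\xi\|_*<\tau/2$. Then $Jx^n=\xi+(a_n,b_n)$ for all $n$, and each step has length at most $\tau/2$.

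Suppose that $(a_n,b_n)\in\mathcal A$ but $(a_{n+1},b_{n+1})\notin\mathcal A$. The segment joining these points either enters $H$ through a side whose outward functional strictly decreases along it, or leaves $G$ through a side whose outward functional strictly increases. The point $Jx^n$ is within distance $\tau$ of that side, so both alternatives are impossible. Thus $(a_n,b_n)\in\mathcal A$ for all $n$, and (3.7) gives assertion 1).

By (3.6) and connectedness, $\mathcal A$ contains a point $y'$ with $h(y')=0$. Let $O$ be a small ball about $J^*y'$ that lies in the slab and on which $\|Jx-y'\|_*<\tau/2$.

Choose $z'\in B$ with $\langle\phi,z'\rangle=1$ and $\langle\phi+\epsilon\psi,z'\rangle=0$. All the projections above lie in one bounded set. Intersect the slab with a closed ball whose interior contains this set, $O$, $x_*$ and $x_*+\eta z'$, and call the result $\Omega$. This changes none of the projections $\bar x^n$.

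*Step 4. Moving the solution.* Given $x^\dagger$ as in 2), put $4\kappa=\eta^2-f_0(x^\dagger)$ and $\mu=\kappa/(\operatorname{diam}\Omega)^2$. Define
$$F(x)=f_0(x^\dagger)+2\kappa+\mu\|x-x^\dagger\|^2,\qquad f=\max_{0\le t\le1}\{tf_0+(1-t)F+\kappa t(1-t)\}.$$
The functional $f$ is convex. It equals $F+\chi(f_0-F)$, where $\chi$ is the $C^1$ function equal to $0$ on $(-\infty,-\kappa]$, to $(t+\kappa)^2/(4\kappa)$ on $[-\kappa,\kappa]$, and to $t$ on $[\kappa,\infty)$. Hence $f$ is $C^1$ and satisfies (ii). Since $f\ge F$, with equality at $x^\dagger$,
$$f(x)\ge f(x^\dagger)+\mu\|x-x^\dagger\|^2. \tag{3.10}$$
At each point of $\Omega$ where $f_0\ge\eta^2$ we have $f_0-F\ge\kappa$, so the values and gradients of $f$ and $f_0$ agree there. This proves 2).

By 1) and (3.7), the pairs $(\theta_n,s(x^n))$ remain in a fixed compact set that omits the origin. Thus $N_n$ is bounded above and away from zero. For $t_n=\rho\theta_n/N_n+\lambda\sigma_n$, there are therefore constants $c_1,c_2>0$, independent of $x^0$ and the stepsizes, such that $|t_n|\le c_1$, and $t_n\ge c_2$ whenever $\theta_n\ge1/2$. In all cases,
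$$t_n\ge c_2-2(c_1+c_2)(1-\theta_n).$$
By (3.8), the partial sums of $\sum\alpha_nt_n$ are bounded, so $\operatorname{av}_m(t_n)\to0$. With $c=c_2/(2c_1+2c_2)$, it follows that
$$\limsup_{m\to\infty}h(v^m)=\eta\limsup_{m\to\infty}\operatorname{av}_m(\theta_n)\le(1-c)\eta .$$
Take $x^\dagger=x_*+(1-c/2)\eta z'$. Then $f_0(x^\dagger)=(1-c/2)^2\eta^2<\eta^2$ and $\liminf\|v^m-x^\dagger\|\ge c\eta/2$. Now (3.10) proves 3). ∎

**Corollary 3.3.** *Let $B$ satisfy* (i) *and let $\lambda\ge0$. The relation $f(v^m)\to f^*$ holds for all problems satisfying* (ii), (iii) *and all bounded sequences generated by* (1.2), (1.3) *if and only if $\lambda\ge1$ or $B$ is a Hilbert space.*

**Remark 3.4.** For every $t>0$, the minimizers of $f_0+t\operatorname{dist}(\cdot,\Omega)$ are exactly the solutions of the constrained problem. So the failure in Theorem 3.2 occurs even though every positive distance penalty is exact. Its cause is that, outside Hilbert spaces, a dual step along the normal can move the metric projection along the boundary.

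## 4. Error and Stability Analysis Near the Critical Coefficient

In this section $\Omega$ is bounded. Put
$$\ell=\operatorname{diam}\Omega,\qquad L=\sup\{\|u\|_*:u\in\partial f(x),\ x\in\Omega\},$$
and define
$$E_B(\lambda)=\sup\ \limsup_{m\to\infty}\frac{f(v^m)-f^*}{L\ell}.$$
The supremum is over all problems satisfying (ii), (iii) with $L\ell>0$, and all bounded sequences generated by (1.2), (1.3). Clearly $E_B(\lambda)\le1$. By Section 3, $E_B(\lambda)=0$ exactly when $\lambda\ge1$ or $B$ is a Hilbert space.

We first describe spaces in which a small deficiency in $\lambda$ causes only a small error.

**Theorem 4.1.** *Suppose that the moduli of convexity satisfy $\delta_B(\epsilon)\ge D\epsilon^2$ and $\delta_{B^*}(\epsilon)\ge D\epsilon^2$ for some $D>0$. Then $E_B(\lambda)\le C\sqrt{1-\lambda}$ for $0\le\lambda<1$, where $C$ depends only on $B$.*

*Proof.* Under these assumptions, $V(Jx,\xi)$ lies between two positive multiples of $\|x-\xi\|^2$; see [9]. Keep the notation of Theorem 3.1 and put $\hat r_n=r_n/\ell\in[0,1]$.

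If $g^n$ and $\nu^n$ are nonzero, then b) gives $\hat r_n\le\|g^n+\nu^n\|_*$. Hence
$$1-\langle g^n,J^*\nu^n\rangle\le\|\nu^n-g^n\|_*\le2-2D\hat r_n^2 .$$
Since $D\le1/4$, the right side of (3.3) is at least
$$(\ell+d_n)\big(2D\hat r_n^2-(1-\lambda)\big).$$
This bound also holds when $g^n=0$ or $\nu^n=0$.

Let $Z_n=(V_n+\ell^2)^{1/2}$. Because $d_n\le\|x^n-x^*\|\le d_n+\ell$, the ratio $(\ell+d_n)/Z_n$ lies in an interval $[c_3,c_4]\subset(0,\infty)$ depending only on $B$. By (3.2) and the concavity of the square root,
$$Z_{n+1}\le Z_n-\alpha_n\big(2Dc_3\hat r_n^2-c_4(1-\lambda)\big)+o(\alpha_n).$$
Summation gives $\limsup\operatorname{av}_m(\hat r_n^2)\le c_4(1-\lambda)/(2Dc_3)$. The Cauchy–Schwarz inequality and (3.1) complete the proof. ∎

In Lebesgue spaces there is no estimate of this kind.

**Theorem 4.2.** *Let $B$ be an infinite-dimensional space $L^p$, where $1<p<\infty$ and $p\ne2$. Then*
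$$E_B(\lambda)\ge\frac1{60p}\qquad\text{for every }0\le\lambda<1 .$$
*More precisely, for every such $\lambda$ and every stepsize sequence satisfying* (1.3), *there are a segment $\Omega$, a Lipschitz convex functional $f$, an initial point and a choice of subgradients for which $\{x^n\}$ is bounded and $\lim f(v^m)-f^*\ge L\ell/(60p)$.*

*Proof.* The dual iterates will run around a polygon. Since $\lambda<1$, they can move outward slowly along one coordinate. This small displacement is then transferred from coordinate to coordinate and enlarged each time, so the slow part of the lap takes only a bounded time.

Let $q=p/(p-1)$ and $R=1+1/p$, and choose $N\ge2$ with $R^{-N}\le1-\lambda$. Since $R^p<3$,
$$R^q=(R^p)^{q-1}<3^{q-1}<4^q-3^q. \tag{4.1}$$
Take disjointly supported unit vectors $e_0,\dots,e_{N+1}\in B$, and let $e_j^*=Je_j$. The construction takes place in their spans, which we identify with $\ell_p^{N+2}$ and $\ell_q^{N+2}$. Put
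$$z=e_0-\sum_{j=1}^N2^{-j}e_j,\qquad 1\le\|z\|\le2 .$$

For unit vectors $\nu,t\in\ell_q^{N+2}$, let $c(\nu,t)$ be the unique $c>0$ with $\|ct+\lambda\nu\|_*=1$. This function is continuous and takes values in $[1-\lambda,1+\lambda]$. Put
$$g(\nu,t)=-c(\nu,t)t-\lambda\nu .$$
If $g^n=g(\nu^n,t)$, then (1.2) moves $Jx^n$ by exactly $\alpha_nc(\nu^n,t)t$.

*Step 1. A model lap.* For small $\epsilon>0$, let $\Gamma$ be the closed polygon with successive vertices $W_N,\dots,W_1,W_0,A,A'$, where $W_j=R^{-j}e_j^*$ for $j\ge1$ and
$$W_0=e_0^*+\epsilon^2e_1^*,\qquad A=(1-\epsilon)e_0^*+\epsilon^4e_1^*,\qquad A'=\epsilon^4e_1^* .$$
It does not pass through $0$. For $w=\sum_{j\le N}w_je_j^*\neq0$, put
$$\Lambda w=\sum_{j\le N}\epsilon^{-3j}w_je_j,\qquad \nu_\epsilon(w)=\frac{J\Lambda w}{\|\Lambda w\|}.$$
On each side, let $t$ be the unit direction of travel. Let $\Gamma'$ be the part of $[A,A']$ on which $w_0\ge\sqrt\epsilon$. We claim that, for small $\epsilon$, the field $\nu=\nu_\epsilon$ has three properties:

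(A) $\langle\nu,z\rangle<0$ on all sides except $[W_0,A]$ and $[A,A']$;

(B) $\langle g(\nu,t),z\rangle>2/5$ on these two sides;

(C) $\langle\nu,z\rangle>0$ on $\Gamma'$, and
$$\int_{\Gamma'}\frac{\|dw\|_*}{c(\nu,t)}>\frac1{8p+4}\oint_\Gamma\frac{\|dw\|_*}{c(\nu,t)} .$$

On $\Gamma$, the coordinates of $\nu_\epsilon(w)$ are nonnegative and have the same support as $w$. This gives (A) on the sides where $w_0=0$. On $[W_1,W_0]$ we have $\nu_\epsilon\to e_1^*$ uniformly, which completes the proof of (A).

On the two sides in (B), $t\to-e_0^*$, and $\nu=\nu_0e_0^*+\nu_1e_1^*$ with $\nu_0,\nu_1\ge0$. For every such unit vector, $g=g(\nu,-e_0^*)$ has coordinates
$$g_0=(1-\lambda^q\nu_1^q)^{1/q},\qquad g_1=-\lambda\nu_1 .$$
Thus $\langle g,z\rangle=|g_0|+|g_1|/2\ge1/2$. Uniform continuity gives (B).

To prove (C), call the integral of $1/c$ over an arc its *time*. Since $1/c\le1/(1-\lambda)$, we can pass to the limit $\epsilon\to0$ by dominated convergence. On $[W_j,W_{j-1}]$, $1\le j\le N$, we have $\nu_\epsilon\to e_j^*$ except possibly at the terminal point. The displacement along this side tends to $R^{-j}(Re_{j-1}^*-e_j^*)$. By (4.1),
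$$\Big\|\tfrac14(Re_{j-1}^*-e_j^*)+\lambda e_j^*\Big\|_*^q\le(R/4)^q+(3/4)^q<1 .$$
Hence the limiting time of this side is at most $4R^{-j}$. These times add up to at most $4/(R-1)=4p$.

The time of $[W_0,A]$ tends to zero. The time of $[A',W_N]$ is at most $(R^{-N}+\epsilon^4)/(1-\lambda)\le1+o(1)$. On $\Gamma'$ we have $\nu_\epsilon\to e_0^*$ uniformly, so the times of $\Gamma'$ and of $[A,A']$ both tend to $1/(1+\lambda)\in(1/2,1]$. The whole lap therefore takes at most $4p+2+o(1)$, and (C) follows.

Fix such an $\epsilon$. Properties (A)–(C) persist for every continuous field of unit vectors that is uniformly close enough to $\nu_\epsilon$ on $\Gamma$.

*Step 2. Realization of the model.* Here we use $q\ne2$. For $\omega>0$, let
$$y_\omega=e_{N+1}^*+\omega\sum_{j\le N}\epsilon^{-3j/(q-2)}e_j^* .$$
Near this point, the restriction of $J^*$ to $\ell_q^{N+2}$ is the smooth mapping $y\mapsto\|y\|_*^{2-q}\sum y_j^{q-1}e_j$. Its derivative at $y_\omega$ in a direction $w\in\operatorname{span}\{e_0^*,\dots,e_N^*\}$ is
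$$(q-1)\|y_\omega\|_*^{2-q}\,\omega^{q-2}\Lambda w+O(\omega^{q-1})\|w\|_*\qquad(\omega\to0).$$
By homogeneity, $J^*(Ty_\omega+w)-J^*(Ty_\omega)$ tends to this derivative as $T\to\infty$, uniformly on $\Gamma$.

Choose $\omega$ small and then $T$ large, and put
$$y_*=Ty_\omega,\qquad x_*=J^*y_*,\qquad x(w)=J^*(y_*+w).$$
The direction of $x(w)-x_*$ is then as close as we please to that of $\Lambda w$, uniformly on $\Gamma$. Finally, let $\Omega=[x_*,x_*+\kappa z]$ with $\kappa>0$ small. The true normal
$$\nu(w)=\frac{J(x(w)-Px(w))}{\|x(w)-Px(w)\|}$$
is continuous near $\Gamma$, and the choices can be made so that it satisfies (A)–(C). By b),
$$\langle\nu(w),z\rangle<0\ \Rightarrow\ Px(w)=x_*,\qquad \langle\nu(w),z\rangle>0\ \Rightarrow\ Px(w)=x_*+\kappa z. \tag{4.2}$$

Define
$$f(x)=\max\{\langle u,x-x_*\rangle:\ \|u\|_*\le1,\ \langle u,z\rangle\le2/5\}.$$
Then $L\le1$, $f^*=0$, and $f(x_*+\kappa'z)=2\kappa'/5$ for $0\le\kappa'\le\kappa$.

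Let $g$ be a unit vector of $B^*$. Then $g/5\in\partial f(x_*)$. If in addition $\langle g,z\rangle\ge2/5$, then $2g/(5\langle g,z\rangle)$ is a subgradient at every point of $\Omega$. By (A), (B) and (4.2), $g(\nu(w),t)$ is therefore a normalized subgradient at $Px(w)$ whenever $w$ is close to a side of $\Gamma$ and $t$ is close to the direction of that side.

*Step 3. The iterates.* By d), we may assume that $\sup\alpha_n$ is as small as we need. Write $Jx^n=y_*+w^n$. Start at $w^0=W_N$, with the next vertex as the target. At step $n$, first replace the target by the following vertex if it is within distance $2\alpha_n$ of $w^n$. Then let $t^n$ be the unit vector from $w^n$ to the target, and choose $g^n=g(\nu(w^n),t^n)$.

A step has length between $(1-\lambda)\alpha_n$ and $2\alpha_n$. So it never passes the target, and every target is eventually replaced. Between replacements the points move along a straight line close to a side of $\Gamma$. Hence all the choices $g^n$ are admissible, and the sequence is bounded.

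Since $\alpha_n\to0$, these straight pieces converge to the sides of $\Gamma$. Moreover,
$$\alpha_n=\frac{\|w^{n+1}-w^n\|_*}{c(\nu(w^n),t^n)} .$$
The sums of $\alpha_n$ and of $\alpha_nf(\bar x^n)$ over successive laps thus converge, as Riemann sums, to the corresponding integrals over $\Gamma$. As $f$ is affine and nonnegative on $\Omega$, (C) and (4.2) give
$$\lim_{m\to\infty}f(v^m)=\frac{\oint_\Gamma f(Px(w))\,c^{-1}\|dw\|_*}{\oint_\Gamma c^{-1}\|dw\|_*}\ge\frac{2\kappa}{5(8p+4)}\ge\frac{L\ell}{60p},$$
because $\ell\le2\kappa$ and $p>1$. ∎

The theorem also identifies the margin needed for stability under persistent errors.

**Corollary 4.3.** *Replace $g^n$ in* (1.2) *by $g^n+\xi^n$, where $\|\xi^n\|_*\le\vartheta$. Assume* (i)–(iii), (1.3), *and that $\Omega$ is bounded. If $\lambda\ge1+\vartheta$, then every bounded sequence of iterates satisfies*
$$\limsup_{m\to\infty} f(v^m)-f^*\le\vartheta L\ell .$$
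*If $0\le\lambda<1+\vartheta$ and $B$ is as in Theorem* 4.2, *there is a problem with a bounded sequence of iterates whose limiting error is at least $L\ell/(60p)$.*

*Proof.* The perturbation adds to the left side of (3.3) the term
$$\langle\xi^n,x^n-x^*\rangle\ge-\vartheta(d_n+\ell).$$
For $\lambda\ge1+\vartheta$, summation of the perturbed inequality (3.2) gives $\limsup\operatorname{av}_m(r_n)\le\vartheta\ell$, and (3.1) applies.

For the second assertion take $\xi^n=\vartheta g^n$. The method becomes (1.2) with stepsizes $(1+\vartheta)\alpha_n$ and coefficient $\lambda/(1+\vartheta)<1$, so Theorem 4.2 applies. ∎

We close with two remarks.

**Remark 4.4.** The coefficient $2$ in [1] can be lowered to $1$, and no further unless $B$ is a Hilbert space. In the spaces of Theorem 4.2, the value $1$ leaves no margin: for every fixed perturbation level $\vartheta>0$, the worst relative error is at least $1/(60p)$. This bound does not tend to zero as $p\to2$.

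**Remark 4.5.** For fixed $\lambda$, the proof of Theorem 4.2 works in $\ell_p^d$ as soon as $d\ge4+(p+1)\ln\frac1{1-\lambda}$. We have not determined whether the exponent $1/2$ in Theorem 4.1 is optimal, or whether $E_B(\lambda)\to0$ as $\lambda\uparrow1$ forces $B$ to be isomorphic to a Hilbert space.

## References

1. Ya. I. Alber, On average convergence of the iterative projection methods, *Taiwanese J. Math.* **6** (2002), 323–341.

2. Ya. I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, A. Kartsatos, ed., Marcel Dekker, New York, 1996, pp. 15–50.

3. Ya. I. Alber, A. N. Iusem and M. V. Solodov, Minimization of nonsmooth convex functionals in Banach spaces, *J. Convex Anal.* **4** (1997), 235–254.

4. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* **195** (2022), 553–603.

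5. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

6. A. Cutkosky and F. Orabona, Black-box reductions for parameter-free online learning in Banach spaces, *Proc. Mach. Learn. Res.* **75** (2018), 1493–1529.

7. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

8. Yu. Nesterov, Primal-dual subgradient methods for convex problems, *Math. Program.* **120** (2009), 221–259.

9. H.-K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.* **16** (1991), 1127–1138.

10. M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in *Proc. 20th International Conference on Machine Learning*, 2003, pp. 928–936.
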